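\documentclass[12pt,notitlepage]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo,enumitem,microtype}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\setlist[enumerate]{itemsep=3pt,topsep=5pt,label=(\roman*)}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\N}{\mathrm N}
\newcommand{\uu}{\mathrm u}
\newcommand{\vv}{\mathrm v}
\newcommand{\UU}{\mathrm U}
\newcommand{\GG}{\mathrm G}
\newcommand{\RR}{\mathrm R}
\newcommand{\WW}{\mathrm W}
\newcommand{\QQ}{\mathrm Q}
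\newcommand{\mg}{\mathrm s}

\begin{document}
\title{Stable matching under imperfect enforcement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regulator with a veto over every contract guarantees a setwise stable outcome in a finite multilateral market when preferences satisfy hereditary individual rationality (HIR). We ask how much of this power is needed. Our regulator commits to a lottery over individually rational outcomes. Before the draw, any coalition may agree to recontract without approval; it escapes detection with probability $\delta$ and otherwise loses all its contracts. Suppose contracts have at most $k$ private signatories and utilities satisfy a cardinal form of HIR that is implied by submodularity. If $\delta\le1/k$, every finite-contract or quasilinear market has a stable lottery, and the lottery can select any given individually rational outcome with probability at least $1-k\delta$. Both bounds are best possible for every $k\ge2$. Without HIR, no positive $\delta$ guarantees existence. We also give conditions for stability without randomization in quasilinear markets, and for stability after each draw in repeated markets.
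\end{abstract}

\section{Introduction}\label{sec:intro}

When contracts may join any group of agents, a market can lack a stable outcome even if each agent wants only one contract \citep{GS62}. Existence theorems for such markets usually limit substitution between contracts (e.g., \citealp{RY20,H23}) or restrict who can contract with whom (e.g., \citealp{BH21}).

\citet{H26} shows that regulation offers another route. Suppose a regulator is a party to every contract, and the other agents satisfy \textbf{hereditary individual rationality} (HIR): an agent who is willing to keep a whole bundle is willing to keep any part of it. Then the regulator's favorite individually rational outcome is setwise stable. The argument rests on an absolute veto, since it requires every block to benefit the regulator. Actual regulators conduct audits, revoke licenses, and miss some violations. How much enforcement does stability require, and how much of its own policy can a regulator with limited enforcement retain?

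We answer both questions exactly in the following model. The regulator commits to a lottery over individually rational outcomes. Before the draw, a coalition of any size may adopt a plan that specifies, for each possible draw, which contracts to keep, which to drop, and which to sign without approval. The coalition escapes detection with probability $\delta$. Otherwise its members lose all their contracts. A lottery is \textbf{$\delta$-stable} if no plan raises the expected utility of every member. We assume \textbf{cardinal HIR}, which adds to HIR the requirement that utility be fractionally subadditive on individually rational bundles. Submodular utilities satisfy this condition, as do the manufacturing and procurement utilities in \citet{H26}. In quasilinear markets it is equivalent to HIR.

Let each contract have at most $k$ signatories besides the regulator. Our main result covers finite-contract markets and quasilinear markets. If $\delta\le1/k$, then every individually rational outcome is selected with probability at least $1-k\delta$ by some $\delta$-stable lottery. Neither $1/k$ nor $1-k\delta$ can be increased, even for submodular utilities in $k$-sided markets. The enforcement needed to guarantee stability is thus determined by the size of a contract, however large the market and the deviating coalitions may be. With bilateral contracts, the critical detection probability is exactly one half. As $\delta$ tends to zero, the outcome selected by \citet{H26} can be implemented with probability tending to one. Without HIR, no $\delta>0$ guarantees existence, even when contracts are bilateral and nobody holds more than two.

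A block now need not benefit the regulator, and utility need not be transferable, so there is no evident objective to maximize. The proof uses a \textbf{turnover principle} instead. We construct a random process in which coalitions take turns recontracting and every agent takes part at a total rate of at most one. An agent's partners then terminate each of its contracts at a rate of at most $k-1$. We choose the rates and the stationary distribution of this process jointly, by a fixed point argument. In the stationary distribution, what an agent gains by recontracting equals what it loses when its partners recontract, and this identity bounds the gains from every plan.

Two further results concern coalitions that see the outcome before they deviate. In a quasilinear market with HIR in which no individually rational outcome gives an agent more than $d$ contracts, a deterministic $\delta$-stable outcome exists if $\delta\le1/[k(e+\ln d)]$. This bound is tight up to a factor of $2e$. If agreements are bilateral and each pair of agents has at most one, then $\delta\le1/4$ suffices for all $d$. Next, in a repeated finite-contract market with cardinal HIR and discount factor $\beta$, suppose the regulator can only revoke licenses, $T$ periods after a violation. A stable schedule exists if $k(1-\beta^T)\le\beta$ and may fail to exist if $k(1-\beta^T)>1$. We do not close the gaps in these two results, and we do not treat continuous transfers with income effects.

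Our blocking notion extends setwise blocking \citep{S99,EO06,BH21} to lotteries, with the timing that \citet{MW96} use for correlated strategies. Formally, it is a multiplicative relaxation of stability, and several such relaxations have been studied. The closest result is due to \citet{RS15}. They show that if payoffs add across bilateral relationships and both parties to a relationship receive the same nonnegative payoff, then there is an outcome at which no coalition can more than double every member's payoff. Their proof uses total welfare as a potential, which relies on the symmetry of payoffs. \citet{KI19} obtain constant factors for many-to-one matching with submodular hospitals, and \citet{AS15} do so for sharing the rewards of projects. \citet{V21} and \citet{XLF21} study approximate cores of matching games with transferable utility, where money may go to agents who sign nothing. Our main result allows multilateral contracts, several contracts per agent, and unequal, nonadditive, nontransferable benefits. It also lets deviators keep contracts with outsiders. \citet{AL19}, \citet{L23}, and \citet{LWZ23} sustain outcomes in repeated markets when agents are sufficiently patient. Their punishments are self-enforcing, whereas ours is imposed by a regulator; in return, the patience we require is the same for all markets with given $k$ and $T$.

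The proofs draw on several earlier ideas. For a fixed lottery, our recontracting rates form a fractional core solution of the kind supplied by \citet{S67} and used in matching by \citet{AF03} and \citet{NV18}. The accompanying utility levels are aspirations in the spirit of \citet{B83}. \citet{HS89} use stationary distributions of deviation rules to prove the existence of correlated equilibria. For plans that drop all old contracts, our process is a version of the rounding scheme of \citet{KT02}. Section~\ref{sec:tu} maximizes an auxiliary objective, as in \citet{FW14}, and its logarithmic loss is familiar from item pricing \citep{BBM08}.

Section~\ref{sec:framework} sets out the model. Section~\ref{sec:ntu} proves the main result for finite-contract markets and shows that it is sharp. Section~\ref{sec:tu} treats quasilinear markets, and Section~\ref{sec:repeated} treats repeated markets. The appendix contains the longer proofs.

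\section{Framework}\label{sec:framework}

\subsection{Preliminaries}

There is a regulator and a finite set $J$ of ordinary agents, whom we simply call agents. Fix an integer $k\ge2$. Each contract $x$ in a set $X$ has signatories $\N(x)\subseteq J$ with
\[
 1\le|\N(x)|\le k.
\]
We do not count the regulator as a signatory, because a contract can be carried out without its approval. For $Y\subseteq X$, $i\in J$, and $S\subseteq J$, let $Y_i=\{x\in Y:i\in\N(x)\}$, $Y_S=\bigcup_{i\in S}Y_i$, and $\N(Y)=\bigcup_{x\in Y}\N(x)$.

In a \textbf{finite-contract market}, $X$ is finite and every subset of $X$ is an \textbf{outcome}. Section~\ref{sec:tu} defines outcomes in quasilinear markets. A \textbf{bundle} for $i$ is a set $Y_i$ with $Y$ an outcome. Agent $i$ has a von Neumann--Morgenstern utility $\uu_i$ over bundles, with values in $\R\cup\{-\infty\}$ and $\uu_i(\varnothing)=0$. We write $\uu_i(Y)$ for $\uu_i(Y_i)$.

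A bundle $A$ is \textbf{individually rational} for $i$ if $\uu_i(A)\ge\uu_i(B)$ for all $B\subseteq A$. Such a bundle has finite, nonnegative utility. Let $\A_i$ be the family of these bundles, and let $\A$ be the family of outcomes $Y$ with $Y_i\in\A_i$ for every $i\in J$. We call the members of $\A$ individually rational outcomes. We place no restriction on the regulator's preference and represent its policy by an arbitrary \textbf{target} $Y^r\in\A$.

\subsection{Stability under imperfect enforcement}

A nonempty coalition $S\subseteq J$ can \textbf{reach} an outcome $Y^*$ from $Y\in\A$ if
\begin{equation}\label{eq:reach}
 \N(Y^*\setminus Y)\subseteq S,\qquad
 Y\setminus Y^*\subseteq Y_S,\qquad
 Y_i^*\in\A_i\ \text{ for every }i\in S.
\end{equation}
As in a setwise block, the members sign new contracts among themselves, may keep or drop each old contract, and must end up with individually rational bundles.

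A \textbf{lottery} is a finitely supported distribution $\mu$ on $\A$. A \textbf{pure plan} for $S$ is a map $\sigma$ that assigns to each $Y\in\A$ an outcome $\sigma(Y)$ that $S$ can reach from $Y$. The identity map is one example. A \textbf{plan} is a finitely supported distribution $\lambda$ over pure plans. Define
\[
 \UU_i(\mu)=\sum_{Y}\mu(Y)\uu_i(Y),\qquad
 \GG_i(\lambda,\mu)=\sum_\sigma\lambda(\sigma)\sum_Y\mu(Y)\uu_i(\sigma(Y)).
\]

\begin{definition}[$\delta$-stability]\label{def:stable}
Let $\delta\in(0,1]$. A lottery $\mu$ is \textbf{$\delta$-blocked} if some coalition $S$ has a plan $\lambda$ such that
\[
 \delta\,\GG_i(\lambda,\mu)>\UU_i(\mu)\qquad\text{for every }i\in S.
\]
Otherwise it is \textbf{$\delta$-stable}. An outcome in $\A$ is $\delta$-stable if the lottery concentrated on it is $\delta$-stable.
\end{definition}

The regulator commits to approving exactly the contracts drawn from $\mu$. A coalition adopts its plan before the draw. The regulator discovers the side agreement with probability $1-\delta$, independently of the draw, and then leaves the members with empty bundles. A $\delta$-stable lottery remains stable when $\delta$ is reduced.

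Because plans can depend on the draw, the notion is demanding. Every outcome in the support of a $1$-stable lottery is setwise stable in the market without a regulator, since a coalition could otherwise plan to block at that outcome alone. The next example shows why we allow lotteries.

\begin{example}[Randomization is needed without transfers]\label{ex:triangle}
There are three agents, indexed modulo three, and one contract for each pair. Agent $i$ obtains $M$ from its contract with $i+1$, obtains $1$ from its contract with $i-1$, and obtains $-\infty$ from holding both. The empty outcome is $\delta$-blocked by any pair. If $i$ and $i+1$ are matched, then $i+1$ and $i+2$ can raise their utilities from $(1,0)$ to $(M,1)$. Thus, however small $\delta$ is, no outcome is $\delta$-stable when $M>1/\delta$.
\end{example}

\subsection{Cardinal hereditary individual rationality}

Agent $i$ satisfies \textbf{HIR} if $\A_i$ is closed under taking subsets \citep{H26}. An agent outside a coalition can only lose contracts. Hence, if all agents satisfy HIR, every pure plan maps $\A$ into $\A$.

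\begin{definition}[Cardinal HIR]\label{def:chir}
Agent $i$ satisfies \textbf{cardinal HIR} if it satisfies HIR and, for every $A\in\A_i$, there are numbers $a_{ix}^A\ge0$, $x\in A$, such that
\begin{equation}\label{eq:xos}
 \uu_i(A)=\sum_{x\in A}a_{ix}^A,\qquad
 \uu_i(B)\ge\sum_{x\in B}a_{ix}^A\quad\text{for every }B\subseteq A.
\end{equation}
\end{definition}

Condition~\eqref{eq:xos} is fractional subadditivity \citep{F09}, imposed only on individually rational bundles. The value of such a bundle can be divided among its contracts so that losing some of them costs no more than their shares.

As in \citet{H26}, a set function $\mathrm f$ with values in $\R\cup\{-\infty\}$ is \textbf{submodular} if $\mathrm f(A)+\mathrm f(B)\ge\mathrm f(A\cup B)+\mathrm f(A\cap B)$ whenever $A\cup B$ is in its domain.

\begin{lemma}[Sufficient conditions]\label{lem:sufficient}
Suppose agent $i$ satisfies HIR.
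\begin{enumerate}
 \item If $\uu_i$ is submodular on the subsets of each $A\in\A_i$, then $i$ satisfies cardinal HIR.
 \item If $X$ is finite and $i$'s preference over bundles is strict, then the utility $1-\exp(-\gamma\uu_i)$ satisfies cardinal HIR for all sufficiently large $\gamma$.
\end{enumerate}
\end{lemma}

For part~(i), list $A$ as $x_1,\ldots,x_n$ and give $x_j$ the share $\uu_i(\{x_1,\ldots,x_j\})-\uu_i(\{x_1,\ldots,x_{j-1}\})$. The shares are nonnegative by HIR and sum to $\uu_i(A)$. If a subset $B$ is built up in the same order, each contract adds at least its share, by submodularity. For part~(ii), divide the transformed utility of $A$ equally among its contracts. A proper nonempty subset receives at most $1-1/|A|$ in total. Its original utility is positive by HIR and strictness, so its transformed utility tends to one as $\gamma\to\infty$.

A submodular utility satisfies HIR \citep[Lemma~1]{H26} and hence cardinal HIR. This covers the manufacturing application in that paper. Part~(i) also covers its procurement application, since the proof of its Proposition~6 shows that marginal utilities diminish within each individually rational bundle. By part~(ii), cardinal HIR places no further ordinal restriction on strict HIR preferences over finitely many contracts. It holds once the agent is sufficiently risk averse.

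\begin{lemma}[Secession]\label{lem:secession}
Suppose all agents satisfy cardinal HIR and $S$ can reach $Y^*$ from $Y^\circ\in\A$. Let $Z=Y^*\setminus Y^\circ$. Then $\sigma_Z(Y)=(Y\setminus Y_S)\cup Z$ defines a pure plan for $S$. It gives each $i\in S$ the utility $\uu_i(Z)$ at every $Y$, and
\[
 \uu_i(Y^*)\le\uu_i(Y^\circ)+\uu_i(Z).
\]
\end{lemma}

Under $\sigma_Z$, member $i$ holds $Z_i\subseteq Y_i^*$, which is individually rational by HIR. The other requirements in \eqref{eq:reach} are immediate. Applying \eqref{eq:xos} to $Y_i^*$ gives $\uu_i(Y^*)\le\uu_i(Y^*\cap Y^\circ)+\uu_i(Z)$. Individual rationality of $Y^\circ$ gives $\uu_i(Y^*\cap Y^\circ)\le\uu_i(Y^\circ)$.

\section{Finite-contract markets}\label{sec:ntu}

In this section $X$ is finite. Contracts may specify payments, but utility need not be transferable. Our main result is the following.

\begin{proposition}[Existence under imperfect enforcement]\label{prop:main}
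Consider a finite-contract market in which every contract has at most $k$ signatories and every agent satisfies cardinal HIR. If $\delta\le1/k$, then for every target $Y^r\in\A$ there is a $\delta$-stable lottery $\mu$ with
\[
 \mu(Y^r)\ge1-k\delta.
\]
\end{proposition}

We first construct a $(1/k)$-stable lottery and then mix it with the target.

\subsection{The turnover principle}

For each coalition $S$, let $\lambda_S$ assign a nonnegative \textbf{rate} to each of its finitely many pure plans. Write
\[
 |\lambda_S|=\sum_\sigma\lambda_S(\sigma),\qquad
 \rho_i=\sum_{S\ni i}|\lambda_S|,
\]
and extend $\GG_i$ linearly to rate vectors. Think of a process on $\A$ in which $S$ applies $\sigma$ to the current outcome at rate $\lambda_S(\sigma)$. Agent $i$ then takes part in recontracting at rate $\rho_i$. A lottery $\nu$ is \textbf{stationary} for these rates if
\begin{equation}\label{eq:stationary}
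 \sum_S\sum_\sigma\lambda_S(\sigma)\sum_{Y\in\A}\nu(Y)
 \bigl[\mathrm f(\sigma(Y))-\mathrm f(Y)\bigr]=0
 \qquad\text{for every }\mathrm f:\A\to\R.
\end{equation}

\begin{lemma}[Rates and aspirations]\label{lem:fixed}
In a finite-contract market in which every agent satisfies HIR, there are rates $(\lambda_S)_S$, a stationary lottery $\nu$, and aspirations $z_i\ge0$, $i\in J$, such that:
\begin{enumerate}[label=(\alph*)]
 \item $\rho_i\le1$ and $\rho_iz_i=z_i$ for every $i\in J$;
 \item $\GG_i(\lambda_S,\nu)\ge|\lambda_S|z_i$ for every $S$ and every $i\in S$;
 \item for every $S$ and every plan $\lambda$ for $S$, some $i\in S$ has $\GG_i(\lambda,\nu)\le z_i$.
\end{enumerate}
\end{lemma}

Thus the coalitions that recontract meet their members' aspirations on average, and no plan exceeds the aspirations of all its members. The next proposition follows by comparing aspirations with stationary utilities.

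\begin{proposition}[The turnover principle]\label{prop:turnover}
In a finite-contract market in which every agent satisfies HIR, let $\nu$ be the lottery in Lemma~\ref{lem:fixed}.
\begin{enumerate}
 \item If every agent satisfies cardinal HIR, then $\nu$ is $(1/k)$-stable.
 \item If every individually rational bundle of every agent involves at most $\ell$ other agents, then $\nu$ is $1/(\ell+1)$-stable, whether or not cardinal HIR holds.
\end{enumerate}
\end{proposition}

Fix an agent $i$. At an outcome $Y$, recontracting by other coalitions reduces its utility at the rate
\[
 \mathrm L_i(Y)=\sum_{S\not\ni i}\sum_\sigma\lambda_S(\sigma)
 \bigl[\uu_i(Y)-\uu_i(\sigma(Y))\bigr].
\]
Take $\mathrm f=\uu_i$ in \eqref{eq:stationary} and separate the coalitions that contain $i$ from those that do not. By (b), (a), and $\UU_i(\nu)\ge0$,
\begin{equation}\label{eq:balance}
 \sum_Y\nu(Y)\mathrm L_i(Y)
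 =\sum_{S\ni i}\bigl[\GG_i(\lambda_S,\nu)-|\lambda_S|\UU_i(\nu)\bigr]
 \ge\rho_iz_i-\rho_i\UU_i(\nu)
 \ge z_i-\UU_i(\nu).
\end{equation}

If $i\notin S$, then $\sigma(Y)_i\subseteq Y_i$, and each contract that $i$ loses has a signatory in $S$. Under cardinal HIR, \eqref{eq:xos} gives
\[
 \uu_i(Y)-\uu_i(\sigma(Y))
 \le\sum_{x\in Y_i:\ \N(x)\cap S\ne\varnothing}a_{ix}^{Y_i}.
\]
Weighting by the rates and summing, we obtain
\[
 \mathrm L_i(Y)
 \le\sum_{x\in Y_i}a_{ix}^{Y_i}\sum_{j\in\N(x)\setminus\{i\}}\rho_j
 \le(k-1)\uu_i(Y).
\]
Together with \eqref{eq:balance}, this yields $z_i\le k\UU_i(\nu)$ for every $i$. By (c), every plan $\lambda$ has a member $i$ with $\GG_i(\lambda,\nu)\le k\UU_i(\nu)$, which proves part~(i).

Under HIR alone, $i$ loses at most $\uu_i(Y)$, because its residual bundle has nonnegative utility. It loses nothing unless $S$ contains one of its at most $\ell$ partners. Hence $\mathrm L_i(Y)\le\ell\,\uu_i(Y)$ and $z_i\le(\ell+1)\UU_i(\nu)$, which proves part~(ii).

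\subsection{Implementing the regulator's target}

We now prove Proposition~\ref{prop:main}. Let $\nu$ be a $(1/k)$-stable lottery and let $\theta=k\delta\le1$. Let $\mu$ select $Y^r$ with probability $1-\theta$ and draw from $\nu$ with probability $\theta$.

Take any coalition $S$ and plan $\lambda$. Form a plan $\widehat\lambda$ by replacing each pure plan $\sigma$ with $\sigma_Z$, where $Z=\sigma(Y^r)\setminus Y^r$. The members' payoffs from $\widehat\lambda$ do not depend on the lottery. Lemma~\ref{lem:secession} therefore gives, for every $i\in S$,
\begin{align*}
 \GG_i(\lambda,\mu)
 &\le(1-\theta)\bigl[\uu_i(Y^r)+\GG_i(\widehat\lambda,\nu)\bigr]
   +\theta\,\GG_i(\lambda,\nu)\\
 &=(1-\theta)\uu_i(Y^r)
   +\GG_i\bigl((1-\theta)\widehat\lambda+\theta\lambda,\nu\bigr).
\end{align*}
Since $(1-\theta)\widehat\lambda+\theta\lambda$ is a plan for $S$, the last term is at most $k\UU_i(\nu)$ for some $i\in S$. For this member,
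\[
 \delta\,\GG_i(\lambda,\mu)
 \le(1-\theta)\uu_i(Y^r)+\theta\,\UU_i(\nu)=\UU_i(\mu).
\]
Thus $\mu$ is $\delta$-stable, and $\mu(Y^r)\ge1-k\delta$.

The other outcomes in the support of $\mu$ may be ones that the regulator would rather prohibit. We show next that this concession cannot in general be reduced.

\subsection{Sharpness}

A market is \textbf{$k$-sided} if its agents are divided into $k$ groups and every contract has exactly one signatory from each group.

\begin{proposition}[Both bounds are best possible]\label{prop:sharp}
Let $k\ge2$, $\delta\in(0,1]$, and $\pi\in[0,1]$ satisfy $\pi>1-k\delta$. There is a $k$-sided finite-contract market with submodular utilities in which no $\delta$-stable lottery selects the empty outcome with probability $\pi$ or more. Indeed, for every lottery $\mu$ with $\mu(\varnothing)\ge\pi$, there is a nonempty $Z\in\A$ such that
\begin{equation}\label{eq:simpleblock}
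 \delta\,\uu_i(Z)>\UU_i(\mu)\qquad\text{for every }i\in\N(Z).
\end{equation}
In particular, if $\delta>1/k$, then taking $\pi=0$ gives a market with no $\delta$-stable lottery.
\end{proposition}

The blocking coalition in \eqref{eq:simpleblock} drops all its contracts and signs a fixed set $Z$. Hence the bounds would be the same if coalitions could neither randomize, nor condition on the draw, nor keep contracts with outsiders.

In the market we construct, each agent can work under several technical standards but can use only one at a time. A standard yields its full surplus only if it recruits all compatible agents. Once some standards have recruited, the others face depleted pools on all $k$ sides. As a result, under any lottery, the agents compatible with some standard receive at most about $1/k$ of what they could produce together.

Finally, HIR cannot be dropped from either part of Proposition~\ref{prop:turnover}. Without it, a chain of bilateral contracts can act as a single contract with many signatories.

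\begin{example}[Nonexistence without HIR]\label{ex:rings}
Fix $\delta\in(0,1]$ and an integer $n\ge3$ with $2/(n+1)<\delta$. The agents are the two-element subsets of $\{0,\ldots,n\}$. For each $c\in\{0,\ldots,n\}$, arrange the $n$ agents containing $c$ in a ring. For each member $b$ of ring $c$, every two neighbors in that ring have a contract labeled $(c,b)$. A bundle consisting of an agent's two contracts labeled $(c,b)$ gives it utility $1$ if it is $b$ and utility $0$ otherwise. Every other nonempty bundle gives utility $-1$. Thus $k=\ell=2$, but HIR fails.

An individually rational outcome that contains one contract with a given label contains all of them. Any two rings share an agent, so it uses at most one label and has total utility at most one. Each agent belongs to two of the $n+1$ rings. Under any lottery $\mu$, the members of some ring $c$ therefore have total expected utility at most $2/(n+1)<\delta$. Choose probabilities $p_b>\UU_b(\mu)/\delta$ over the members $b$ of this ring. The ring $\delta$-blocks $\mu$ by dropping its contracts and signing those labeled $(c,b)$ with probability $p_b$.
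\end{example}

\section{Markets with continuous transfers}\label{sec:tu}

\subsection{Setting}

A \textbf{quasilinear market} has a finite set $\Omega$ of agreements. Each $w\in\Omega$ has signatories $\N(w)\subseteq J$ with $1\le|\N(w)|\le k$. A contract $x=(w,\mathbf t^w)$ adds payments $\mathbf t^w\in\R^{\N(w)}$ that sum to zero, so the regulator neither pays nor receives money. An outcome is a set of contracts containing at most one version of each agreement. Let $\tau(Y)$ be the set of agreements in $Y$. Agent $i$ has a valuation $\vv_i$ over sets of its agreements, with values in $\R\cup\{-\infty\}$ and $\vv_i(\varnothing)=0$, and
\[
 \uu_i(Y)=\vv_i(\tau(Y_i))-\sum_{(w,\mathbf t^w)\in Y_i}t_i^w.
\]

\citet[Proposition~7]{H26} shows that a quasilinear preference satisfies HIR at all personal payments if and only if $\vv_i$ is submodular, and that the sets of finite value are then closed under taking subsets. We call a quasilinear market in which all valuations are submodular a \textbf{quasilinear market with HIR}. In such a market the utilities $\uu_i$ are submodular, so cardinal HIR holds by Lemma~\ref{lem:sufficient}(i).

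For an outcome $Y$ with finite utilities and a contract $x\in Y_i$, define the \textbf{margin}
\[
 \mg_i(x;Y)=\uu_i(Y)-\uu_i(Y\setminus\{x\}).
\]
By submodularity, margins weakly increase when other contracts are removed. Deleting contracts one at a time therefore shows that
\begin{equation}\label{eq:margins}
 Y\in\A\quad\Longleftrightarrow\quad
 \mg_i(x;Y)\ge0\ \text{ for all }x\in Y\text{ and }i\in\N(x).
\end{equation}
The total margin $\sum_{i\in\N(x)}\mg_i(x;Y)$ of a contract does not depend on any payment. The payments in $x$ can divide this total among the signatories in any way, and they affect no other margin.

\subsection{Stable lotteries}

\begin{corollary}[Existence with continuous transfers]\label{cor:tu}
In a quasilinear market with HIR, if $\delta\le1/k$, then every target $Y^r\in\A$ is selected with probability at least $1-k\delta$ by some $\delta$-stable lottery. Proposition~\ref{prop:sharp} also holds with a quasilinear market with HIR in place of a finite-contract market.
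\end{corollary}

The proof reduces the market to finitely many contracts, each of which gives an entire total margin to one signatory.

\subsection{Stable outcomes without randomization}

Transfers make a deterministic result possible, in contrast to Example~\ref{ex:triangle}. They do not fully replace lotteries, because \eqref{eq:margins} limits what an agent can pay through any one contract. Let $H_d=1+\frac12+\cdots+\frac1d$, with $H_0=0$.

\begin{proposition}[Deterministic stability]\label{prop:det}
Consider quasilinear markets with HIR in which every agreement has at most $k$ signatories and no individually rational outcome gives an agent more than $d\ge1$ contracts.
\begin{enumerate}
 \item If $\delta\le1/[k(e+\ln d)]$, every such market has a $\delta$-stable outcome.
 \item If $1\ge\delta>1/[(k-1)H_d]$, some such market has no $\delta$-stable outcome.
 \item If $k=2$, any two agents share at most one agreement, and $\delta\le1/4$, then a $\delta$-stable outcome exists, whatever the value of $d$.
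\end{enumerate}
\end{proposition}

Since $H_d\ge1+\frac12\ln d$, the bounds in parts~(i) and~(ii) differ by a factor of at most $2e$. Part~(iii) includes many-to-many job markets with submodular valuations on both sides and one job for each firm--worker pair.

Both existence results use an explicit selection. For $Y\in\A$, let
\[
 \RR_i(Y)=\sum_{x\in Y_i}\mg_i(x;Y),\qquad
 \RR(Y)=\sum_{i\in J}\RR_i(Y),\qquad
 \WW(Y)=\sum_{i\in J}\uu_i(Y).
\]
By \eqref{eq:margins}, $\RR(Y)$ is the largest total fee that a regulator could charge on the agreements in $Y$ while keeping them individually rational. For part~(i), the regulator chooses agreements to maximize $\RR$. This is the selection principle of \citet{H26} for a fee-maximizing regulator, except that each fee is returned in equal parts to the signatories of the agreement. For part~(iii), the regulator maximizes $\WW+\RR$ instead.

\section{Repeated markets}\label{sec:repeated}

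In Definition~\ref{def:stable}, a coalition decides before the draw. We now let it decide afterward, and we leave the regulator only the power to revoke licenses after a delay.

A finite-contract market opens at dates $t=0,1,\ldots$. Agents evaluate utility streams by their discounted averages, with common discount factor $\beta\in(0,1)$. The regulator commits to a \textbf{schedule}, which is a random sequence $(Y^t)_{t\ge0}$ in $\A$ with an arbitrary joint distribution.

After observing $Y^0,\ldots,Y^t$, a coalition may \textbf{defect}. At each of the $T\ge1$ dates $t,\ldots,t+T-1$, it then replaces the scheduled outcome by one that it can reach from it. Its choice may depend on the scheduled outcomes observed so far and on an independent randomization. At date $t+T$ the regulator revokes the members' licenses, and they receive zero from then on. A schedule is \textbf{stable} if there is no history of positive probability at which a defection raises the conditional expected payoff of every member of the coalition.

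\begin{proposition}[Regulation by license revocation]\label{prop:repeated}
Consider repeated finite-contract markets in which every contract has at most $k$ signatories.
\begin{enumerate}
 \item Suppose every agent satisfies cardinal HIR and $k(1-\beta^T)\le\beta$. For every target $Y^r\in\A$, there is a stable schedule of independent, identically distributed draws that selects $Y^r$ at each date with probability at least $1-k(1-\beta^T)/\beta$.
 \item If $k(1-\beta^T)>1$, there is a $k$-sided market with submodular utilities that has no stable schedule.
\end{enumerate}
\end{proposition}

For part~(i), let $\delta=(1-\beta^T)/\beta\le1/k$, and draw the outcomes independently from the lottery $\mu$ in Proposition~\ref{prop:main}. Suppose $S$ defects at date $t$ after observing $Y^t=Y$. By Lemma~\ref{lem:secession}, there is a plan $\lambda^0$ such that each member's expected utility at date $t$ is at most $\uu_i(Y)+\GG_i(\lambda^0,\mu)$. For $1\le j<T$, the outcome $Y^{t+j}$ is independent of the earlier draws and of the coalition's randomization. The members' expected utilities at date $t+j$ thus equal $\GG_i(\lambda^j,\mu)$ for some plan $\lambda^j$. Let $\bar\lambda$ be the average of $\lambda^0,\ldots,\lambda^{T-1}$ with weights proportional to $\beta^j$. Member $i$'s payoff from defecting is at most
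\[
 (1-\beta)\uu_i(Y)+(1-\beta^T)\GG_i(\bar\lambda,\mu)
 =(1-\beta)\uu_i(Y)+\beta\delta\,\GG_i(\bar\lambda,\mu).
\]
Since $\mu$ is $\delta$-stable, for some member this is at most $(1-\beta)\uu_i(Y)+\beta\UU_i(\mu)$, its payoff from compliance.

For part~(ii), take the market in Proposition~\ref{prop:sharp} with $\delta=1-\beta^T$ and $\pi=0$. Given any schedule, fix a realization of $Y^0$ that has positive probability, and define
\[
 \mu(Y)=(1-\beta)\sum_{t\ge0}\beta^t\Pr(Y^t=Y\mid Y^0).
\]
Compliance gives agent $i$ the payoff $\UU_i(\mu)$. Let $Z$ satisfy \eqref{eq:simpleblock}. If the agents in $\N(Z)$ drop their scheduled contracts and sign $Z$ at the first $T$ dates, each receives $\delta\uu_i(Z)>\UU_i(\mu)$. Hence the schedule is not stable.

When $T=1$, the least discount factor that guarantees a stable schedule under cardinal HIR lies between $(k-1)/k$ and $k/(k+1)$. In particular, $\beta\ge2/3$ suffices for bilateral contracts. When periods become short and the real length of the delay is held fixed, $\beta$ tends to one and the two conditions in Proposition~\ref{prop:repeated} meet. After a revocation, part~(i) applies again to the remaining agents.

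\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:fixed}}

Choose $M$ strictly greater than $\uu_i(Y)$ for all $i\in J$ and $Y\in\A$. Let $\Lambda_S$ be the set of rate vectors for $S$ with $|\lambda_S|\le2$, and let $\Delta(\A)$ be the set of lotteries. Consider the compact convex set
\[
 \Bigl(\prod_S\Lambda_S\Bigr)\times[0,M]^J\times\Delta(\A).
\]
To each point $((\lambda_S)_S,z,\nu)$, associate the set of points $((\lambda_S')_S,z',\nu')$ such that:
\begin{enumerate}[label=\arabic*.]
 \item for each $S$, the vector $\lambda_S'$ maximizes
 $\min_{i\in S}\bigl[\GG_i(\lambda,\nu)-|\lambda|z_i\bigr]$ over $\lambda\in\Lambda_S$;
 \item for each $i$, the number $z_i'$ maximizes $y(\rho_i-1)$ over $y\in[0,M]$, where $\rho_i=\sum_{S\ni i}|\lambda_S|$;
 \item $\nu'$ is stationary for $(\lambda_S)_S$.
\end{enumerate}
The first two objectives are jointly continuous and are concave in the variable being chosen. Their sets of maximizers are thus nonempty and convex and have closed graphs. Equation~\eqref{eq:stationary} is bilinear in the rates and the lottery, so the third condition also defines a convex set with a closed graph. This set is nonempty. If all rates are zero, every lottery is stationary. Otherwise, take an invariant distribution of the finite Markov chain that applies $(S,\sigma)$ with probability proportional to $\lambda_S(\sigma)$. By HIR, this chain stays in $\A$.

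Kakutani's theorem gives a fixed point $((\lambda_S)_S,z,\nu)$. Suppose $\rho_i>1$ for some $i$. Then $z_i=M$. For each $S\ni i$, the objective in condition~1 is then negative at every nonzero rate vector and zero at the zero vector. Hence $\lambda_S=0$ for all $S\ni i$, which contradicts $\rho_i>1$. Thus $\rho_i\le1$ for all $i$. If $\rho_i<1$, condition~2 gives $z_i=0$. This proves (a).

The maximum in condition~1 is nonnegative because the zero vector is feasible. This proves (b). By (a), $|\lambda_S|\le1$, so $2\lambda_S\in\Lambda_S$. Doubling a rate vector doubles the objective, so the maximum must be zero. Every plan is a vector $\lambda\in\Lambda_S$ with $|\lambda|=1$, and its objective value is therefore nonpositive. This proves (c).

\subsection{Proof of Proposition~\ref{prop:sharp}}

\paragraph{Parameters.}
For integers $q,m\ge2$, let
\[
 \gamma=\Bigl(1-\frac1m\Bigr)^{-k(q-1)}
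 \frac qm\sum_{j=1}^m\Bigl(\frac jm\Bigr)^{k(q-1)}.
\]
As $m\to\infty$, this tends to $q/[k(q-1)+1]$, which tends to $1/k$ as $q\to\infty$. Since $(1-\pi)/k<\delta$, we can fix $q$ and $m$ with $(1-\pi)\gamma<\delta$. Because $k\ge2$, we can then fix a positive integer $n$ such that
\begin{equation}\label{eq:nlarge}
 \frac{(1-\pi)\gamma}{\delta}\,y^k+ky<y^k
 \qquad\text{for all }y\ge n.
\end{equation}

\paragraph{The market.}
Let $C=\{1,\ldots,m\}$ be a set of standards. Each of the $k$ sides has $n$ agents of each type in $C^q$, and so has $P=nm^q$ agents. An agent is compatible with the standards that appear in its type. Let $J_c$ be the set of agents compatible with $c$. An agreement consists of a standard $c$ and one agent in $J_c$ from each side. Each agreement has $k$ contract versions, one naming each signatory as the beneficiary.

Two contracts conflict if they use different standards or are distinct versions of the same agreement. Let $\uu_i(B)$ be the number of contracts in $B$ with beneficiary $i$, minus twice the number of conflicting pairs in $B$. The marginal utility of a contract weakly decreases as the bundle grows, so $\uu_i$ is submodular. Deleting a contract involved in a conflict raises utility, while no deletion from a conflict-free bundle does. Thus $\A_i$ consists of the conflict-free bundles.

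\paragraph{A bound on total utility.}
On each side, the number of agents compatible with at least one of $j$ given standards is $P[1-(1-j/m)^q]=y_1+\cdots+y_j$, where
\[
 y_j=P\Bigl[\Bigl(1-\frac{j-1}m\Bigr)^q-\Bigl(1-\frac jm\Bigr)^q\Bigr].
\]
In particular, $|J_c|=ky_1$, each standard has $y_1^k$ agreements, and $y_1\ge n$. The mean value theorem gives
\[
 y_j\le\frac{Pq}m\Bigl(1-\frac{j-1}m\Bigr)^{q-1},\qquad
 y_1\ge\frac{Pq}m\Bigl(1-\frac1m\Bigr)^{q-1}.
\]
It follows that
\begin{equation}\label{eq:gamma}
 \frac qm\sum_{j=1}^my_j^k\le\gamma y_1^k.
\end{equation}

Fix $Y\in\A$. Each agent uses at most one standard in $Y$. Let $n_{hc}$ be the number of agents on side $h$ who use $c$. Total utility equals the number of agreements signed. By the inequality of arithmetic and geometric means,
\[
 \sum_{i\in J}\uu_i(Y)
 \le\sum_{c\in C}\prod_{h=1}^kn_{hc}
 \le\frac1k\sum_{h=1}^k\sum_{c\in C}n_{hc}^k.
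\]
For a fixed side $h$, sort the numbers $n_{hc}$ as $n_1\ge\cdots\ge n_m$. Then $n_1+\cdots+n_j\le y_1+\cdots+y_j$ for each $j$. Convexity of the $k$th power, followed by summation by parts with the nonnegative, nonincreasing weights $n_j^{k-1}$, yields
\[
 \sum_{j=1}^m(y_j^k-n_j^k)\ge k\sum_{j=1}^mn_j^{k-1}(y_j-n_j)\ge0.
\]
Hence total utility at $Y$ is at most $\sum_jy_j^k$.

Now let $\mu(\varnothing)\ge\pi$. Total expected utility is at most $(1-\pi)\sum_jy_j^k$. Each agent has nonnegative expected utility and belongs to at most $q$ of the $m$ sets $J_c$. By \eqref{eq:gamma}, some standard $c$ satisfies
\begin{equation}\label{eq:poor}
 \sum_{i\in J_c}\UU_i(\mu)\le(1-\pi)\gamma y_1^k.
\end{equation}

\paragraph{The block.}
For $i\in J_c$, let $b_i=\lfloor\UU_i(\mu)/\delta\rfloor+1$. For $S\subseteq J_c$, write $b(S)=\sum_{i\in S}b_i$, and let $E(S)$ be the set of agreements with standard $c$ whose signatories all lie in $S$. By \eqref{eq:poor} and \eqref{eq:nlarge}, we have $b(J_c)<y_1^k=|E(J_c)|$.

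Choose an inclusion-minimal set $S\subseteq J_c$ with $b(S)<|E(S)|$. It is nonempty. For every nonempty $K\subseteq S$, minimality implies that the number of agreements in $E(S)$ with a signatory in $K$ is
\[
 |E(S)|-|E(S\setminus K)|>b(S)-b(S\setminus K)=b(K).
\]
Apply Hall's theorem with $b_i$ copies of each $i\in S$. It assigns to each $i\in S$ exactly $b_i$ of its agreements in $E(S)$, with no agreement assigned twice. Let $Z$ contain, for each assigned agreement, the version whose beneficiary is the assigned agent. Then $Z\in\A$, $\N(Z)=S$, and $\delta\uu_i(Z)=\delta b_i>\UU_i(\mu)$ for every $i\in S$. This is \eqref{eq:simpleblock}, and the pure plan $Y\mapsto(Y\setminus Y_S)\cup Z$ $\delta$-blocks $\mu$.

\subsection{Proof of Corollary~\ref{cor:tu}}

Take a set of agreements $\Psi$ that equals $\tau(Y)$ for some $Y\in\A$, and take $w\in\Psi$. Let $P(w,\Psi)$ be the set of payment vectors for $w$ that give each signatory a nonnegative margin when the agreement set is $\Psi$. This set is a possibly degenerate simplex, whose vertices give the total margin to one signatory. By \eqref{eq:margins}, an outcome with agreement set $\Psi$ is individually rational exactly when $\mathbf t^w\in P(w,\Psi)$ for all $w\in\Psi$.

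Let $X^\circ$ consist of the contracts in $Y^r$ and the contracts given by the vertices of these finitely many simplices. Regard $X^\circ$ as a finite-contract market by assigning utility $-\infty$ to any bundle with two versions of an agreement. Its individually rational outcomes are the members of $\A$ contained in $X^\circ$, and cardinal HIR holds. Proposition~\ref{prop:main} gives a lottery $\mu$ that is $\delta$-stable in this market and has $\mu(Y^r)\ge1-k\delta$.

Suppose that, in the full market, $S$ can reach $Y^*$ from an individually rational $Y\subseteq X^\circ$. By HIR, $Y^*\in\A$. For each contract $(w,\mathbf t^w)\in Y^*\setminus Y$, replace $\mathbf t^w$ by a random vertex of $P(w,\tau(Y^*))$ with mean $\mathbf t^w$. Every realization is an individually rational outcome contained in $X^\circ$ that $S$ can reach from $Y$. By quasilinearity, expected utilities are unchanged. Doing this independently for each $Y$ and each pure plan turns any plan in the full market into a plan in the finite market with the same payoffs against $\mu$. Hence $\mu$ is $\delta$-stable in the full market.

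For the second assertion, use the agents and agreements in the proof of Proposition~\ref{prop:sharp}. Let $\vv_i(\Psi)=|\Psi|/k$ if $\Psi$ uses at most one standard, and let $\vv_i(\Psi)=-\infty$ otherwise. These valuations are submodular. Total utility at an individually rational outcome again equals the number of agreements signed. A beneficiary's version of an agreement is the contract in which each other signatory pays it $1/k$. The rest of the proof is unchanged.

\subsection{Proof of Proposition~\ref{prop:det}}

The functions $\RR$ and $\WW$ depend only on the agreement set, so they take finitely many values on $\A$. Call $Y\in\A$ an \textbf{equal-split outcome} if all signatories of each $x\in Y$ have the same margin, denoted by $\mg(x)$. By \eqref{eq:margins}, every individually rational outcome has the same agreement set as some equal-split outcome. We write $\mg(D)=\sum_{x\in D}\mg(x)$. Submodularity also gives
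\begin{equation}\label{eq:RleU}
 0\le\RR_i(Y)\le\uu_i(Y)\le\sum_{x\in Y_i}\uu_i(\{x\})
 \qquad(Y\in\A).
\end{equation}

To prove that $Y$ is $(1/\alpha)$-stable, it suffices to show that
\begin{equation}\label{eq:sum}
 \sum_{i\in S}\uu_i(Y^*)\le\alpha\sum_{i\in S}\uu_i(Y)
\end{equation}
whenever $S$ can reach $Y^*$ from $Y$, because this inequality is preserved by randomization over $Y^*$.

\paragraph{Part (i).}
Let $Y$ be an equal-split outcome maximizing $\RR$ over $\A$, and suppose $S$ can reach $Y^*$ from $Y$. Put $V=k\sum_{i\in S}\uu_i(Y)$. For $p\in[0,1]$, let the random outcome $B^p$ contain all of $Y\setminus Y_S$ and contain each contract in $Y_S^*$ independently with probability $p$. Then $B^p\subseteq Y^*$, so $B^p\in\A$.

Each outsider's bundle in $B^p$ is a subset of its bundle in $Y$. The margins on contracts in $Y\setminus Y_S$ are therefore at least as large in $B^p$ as in $Y$. All other margins in $B^p$ are nonnegative. Since $\RR(B^p)\le\RR(Y)$,
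\begin{equation}\label{eq:feebound}
 \sum_{i\in S}\RR_i(B^p)
 \le\sum_{x\in Y_S}|\N(x)|\,\mg(x)
 \le k\sum_{i\in S}\RR_i(Y)\le V.
\end{equation}

Let $\mathrm f(p)=\sum_{i\in S}\E[\uu_i(B^p)]$. This polynomial has derivative
\[
 \mathrm f'(p)=\sum_{i\in S}\sum_{x\in Y_i^*}
 \E\bigl[\uu_i(B^p\cup\{x\})-\uu_i(B^p\setminus\{x\})\bigr].
\]
The difference in brackets is independent of the event $x\in B^p$. Hence $p\,\mathrm f'(p)=\sum_{i\in S}\E[\RR_i(B^p)]\le V$, and integration gives $\mathrm f(1)-\mathrm f(1/d)\le V\ln d$.

At $p=1/d$, a given $x\in Y_i^*$ is the only contract of member $i$ with probability $(1/d)(1-1/d)^{|Y_i^*|-1}\ge1/(ed)$. In that event $\RR_i(B^p)=\uu_i(\{x\})$. By \eqref{eq:RleU} and \eqref{eq:feebound},
\[
 \mathrm f(1/d)\le\frac1d\sum_{i\in S}\sum_{x\in Y_i^*}\uu_i(\{x\})
 \le e\sum_{i\in S}\E[\RR_i(B^{1/d})]\le eV.
\]
Thus $\sum_{i\in S}\uu_i(Y^*)=\mathrm f(1)\le(e+\ln d)V$. This is \eqref{eq:sum} with $\alpha=k(e+\ln d)$.

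\paragraph{Part (ii).}
The agents are the two-element subsets of $\{0,\ldots,k\}$. Team $c$ consists of the $k$ agents containing $c$. Each agent belongs to two teams, and any two teams share exactly one agent. For each team $c$ and each of its members $b$, there are $d$ agreements labeled $(c,b)$, signed by the whole team. The buyer $b$ values $q$ of these agreements at $H_q$. The other $k-1$ members are sellers and value them at zero. Any set containing agreements with different labels has value $-\infty$. These valuations are submodular.

An individually rational outcome uses at most one label. Suppose it contains $q\ge1$ agreements labeled $(c,b)$. By \eqref{eq:margins}, the buyer pays at most $1/q$ in each contract. Hence some seller $i$ has utility at most $1/(k-1)$. The remaining members of $i$'s other team $c'$ hold no contracts. If the outcome is empty, let $c'$ be any team and $i$ any of its members.

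Team $c'$ can drop its contracts and sign all $d$ agreements labeled $(c',i)$, with $i$ paying each seller $\varepsilon>0$ in each contract. For small $\varepsilon$, the resulting bundles are individually rational, the sellers obtain positive utility, and
\[
 \delta\bigl[H_d-d(k-1)\varepsilon\bigr]>\frac1{k-1}.
\]
Thus every individually rational outcome is $\delta$-blocked.

\paragraph{Part (iii).}
Write $\QQ_i=\uu_i+\RR_i$. We first establish an inequality for a single agent. Let $A\in\A_i$ and $D\subseteq A$, and obtain $B$ from $A$ by deleting each contract in $D$ independently with probability $1/2$. Then
\begin{equation}\label{eq:half}
 \E[\QQ_i(B)]\ge\QQ_i(A)-\sum_{x\in D}\mg_i(x;A)\ge\uu_i(A).
\end{equation}
Indeed, each $x\in D$ is equally likely to be present or absent, independently of the others. Together with submodularity, this gives
\[
 \E\Bigl[\sum_{x\in B\cap D}\mg_i(x;B)\Bigr]
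 =\E\Bigl[\sum_{x\in A\setminus B}\bigl(\uu_i(B\cup\{x\})-\uu_i(B)\bigr)\Bigr]
 \ge\uu_i(A)-\E[\uu_i(B)].
\]
For $x\in A\setminus D$, we have $\mg_i(x;B)\ge\mg_i(x;A)\ge0$. Adding these inequalities proves \eqref{eq:half}.

Let $Y$ be an equal-split outcome maximizing $\WW+\RR=\sum_i\QQ_i$ over $\A$, and suppose $S$ can reach $Y^*$ from $Y$. Form a random set $K\subseteq S$ by including each member independently with probability $1/2$. Define
\[
 Y^K=(Y\cap Y^*)
 \cup\{x\in Y^*\setminus Y:\N(x)\subseteq K\}
 \cup\{x\in Y\setminus Y^*:\N(x)\cap K=\varnothing\}.
\]
An agent $i\in K$ holds a subset of $Y_i^*$, and an agent $i\notin K$ holds a subset of $Y_i$. Thus $Y^K$ is an outcome, and it belongs to $\A$.

For each $i\in J$, let $D^i$ be the set of contracts in $Y_i\setminus Y^*$ that $i$ signs with another agent who belongs to $S$. Distinct bilateral contracts in a bundle involve distinct partners, since two agents share at most one agreement. Conditional on $i\notin K$, agent $i$ therefore holds $Y_i$ with each contract in $D^i$ deleted independently with probability $1/2$. Conditional on $i\in K$, it holds $Y_i^*$ with each new bilateral contract deleted independently with probability $1/2$. By \eqref{eq:half},
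\begin{align*}
 \E[\QQ_j(Y^K)]&\ge\QQ_j(Y)-\mg(D^j)&&(j\notin S),\\
 \E[\QQ_i(Y^K)]&\ge\tfrac12\uu_i(Y^*)+\tfrac12\bigl[\QQ_i(Y)-\mg(D^i)\bigr]&&(i\in S).
\end{align*}
Summing over all agents and using the maximality of $Y$, we obtain
\[
 \sum_{i\in S}\uu_i(Y^*)
 \le\sum_{i\in S}\QQ_i(Y)+\sum_{i\in S}\mg(D^i)+2\sum_{j\notin S}\mg(D^j).
\]
The second sum on the right counts members' margins on contracts with other members. The third counts contracts between an outsider and a member, on which the member's margin equals the outsider's. No member's margin is counted twice, so the last two terms total at most $2\sum_{i\in S}\RR_i(Y)$. By \eqref{eq:RleU},
\[
 \sum_{i\in S}\uu_i(Y^*)
 \le\sum_{i\in S}\bigl[\uu_i(Y)+3\RR_i(Y)\bigr]
 \le4\sum_{i\in S}\uu_i(Y).
\]
This is \eqref{eq:sum} with $\alpha=4$.

\end{document}
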